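# FAR PROBES: THE CRITICAL STEP SIZE OF ZEROTH-ORDER LANGEVIN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order Langevin dynamics (ZOLD) ties its smoothing radius to the inverse temperature by $\eta=\beta^{-(1+\tau)/4}$, with $0<\tau<1$. Under this rule, a Gaussian probe is much more likely to land far from the iterate than the Langevin noise is to cross a barrier. We ask whether these far probes can decide which minimum ZOLD finds. They can, and the critical step size is $\lambda\asymp\beta^{-(5-\tau)/4}$. For Morse losses in any fixed dimension, polynomially smaller steps give concentration on the global minima, whereas earlier guarantees need exponentially small steps. Between the critical step and $\eta^2$, stationary weights and escape times can instead be exponential in $(\lambda\eta)^{-2/3}$. We determine the exponents exactly. They depend only on the orbits of the gradient flow and on the loss at infinity, so deepening or flattening a minimum need not help it. For one SiLU neuron with weight decay, ZOLD fits the data below the critical step and kills the neuron above it.

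## 1 INTRODUCTION

ZOLD (Anonymous, 2026) minimizes $u(\theta)=\mathbb E[U(\theta,X)]$ from function values by the recursion

$$\theta_{k+1}=\theta_k-\lambda G(\theta_k,Z_{k+1},X_{k+1})+\sigma\xi_{k+1},\qquad \sigma=\sqrt{2\lambda/\beta}. \tag{1}$$

Here $G$ is a finite-difference estimator along the probe $\eta Z$. The vectors $Z_k,\xi_k$ are standard Gaussian, the $X_k$ are copies of $X$, and all are independent. The probe is meant to sense local flatness, and $\xi$ is meant to explore.

Existing guarantees support this picture for very small steps (Anonymous, 2026; Bruno & Lim, 2026; Naldi et al., 2026). They balance a discretization error against a global mixing rate, which is exponentially small in $\beta$ once $u$ has two wells.

For larger steps, the probe may do the exploring. It reaches a fixed distance with probability $\exp(-\Theta(\eta^{-2}))$, while a thermal crossing has probability $\exp(-\Theta(\beta))$, and the coupling forces $\eta^{-2}\ll\beta$. We therefore ask: *for which step sizes do far probes overrule the temperature, and which minimum is then selected?*

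**Table 1:** Non-convex guarantees for zeroth-order Langevin methods. The earlier results are non-asymptotic. Ours are asymptotic and assume nondegenerate critical points.

| Analysis | Step size limited by | Sharp threshold | Law beyond it |
|---|---|---|---|
| Naldi et al. (2026) | log-Sobolev constant | × | × |
| Bruno & Lim (2026) | contraction rate | × | × |
| Anonymous (2026) | contraction rate | × | × |
| This paper | $\beta^{-(5-\tau)/4}$ | ✓ | ✓ |

Our contributions are as follows.

- We find the exponential order of the stationary weights and escape times for every polynomial step size $\lambda\ll\eta^2$, including the critical one (Theorem 4.4). Minibatches are allowed, with central or forward differences.
- We prove global concentration below the critical step (Corollary 4.5) and show that the threshold is sharp in every dimension (Section 5).
- Above the critical step, an unselected minimum can be made arbitrarily deep and flat while remaining unselected (Corollary 4.6).
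- Spherical probes succeed for all polynomial steps $\lambda\ll1/\beta$, which includes a range where Gaussian probes fail (Proposition 4.7).

Appendix A discusses related work and the origin of our tools.

## 2 PRELIMINARIES

**Notation.** The dimension $d$ and the loss are fixed, and limits are taken as $\beta\to\infty$. The letter $C$ denotes positive constants independent of $\beta$. We write $P$ for the transition kernel of (1) and $\mathcal C$ for the set of critical points of $u$. Put $\rho=(\lambda+\beta^{-1})^{1/2}$ and $r=\rho\log\beta$, and let $B_y$ be the ball of radius $r$ around $y$.

### 2.1 ESTIMATORS AND SCALING

We treat both the central estimator of Anonymous (2026) and the forward estimator of Bruno & Lim (2026):

$$G=\frac{U(\theta+\eta Z,X)-U(\theta-\eta Z,X)}{2\eta}Z
\quad\text{or}\quad
G=\frac{U(\theta+\eta Z,X)-U(\theta,X)}{\eta}Z .$$

Their intended target is $\pi^\star\propto\exp(-\beta(u+\frac{\eta^2}{2}\operatorname{tr}\nabla^2u))$. Fix $\tau\in(0,1)$, $\kappa>0$ and $q>(1+\tau)/2$, and set

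$$\eta=\beta^{-(1+\tau)/4},\qquad \lambda=\kappa\beta^{-q},\qquad q_\star=\frac{5-\tau}{4}.$$

### 2.2 SPANNING TREES

A *$c$-tree* on a finite set is an acyclic collection of directed edges with exactly one edge leaving each point other than $c$, and none leaving $c$. We use the Markov chain tree theorem: if a finite chain has one closed class, its invariant mass at $c$ is proportional to the sum over $c$-trees of the product of their transition rates (see Freidlin & Wentzell, 2012, Chapter 6).

## 3 THE FAR-PROBE FRAMEWORK

### 3.1 THE COST OF A JUMP

Define

$$N=(\lambda\eta)^{-2/3},\qquad R=\eta\sqrt N=(\eta^2/\lambda)^{1/3}\to\infty .$$

A draw $Z=\sqrt N z$ has Gaussian weight $e^{-N\|z\|^2/2}$ and produces the step

$$D(\theta,z,x):=-\lambda G(\theta,\sqrt Nz,x)=-\psi_R(\theta,z,x)\,z, \tag{2}$$

where, for the two estimators respectively,

$$\psi_R=\frac{U(\theta+Rz,x)-U(\theta-Rz,x)}{2R^2}
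\quad\text{or}\quad
\psi_R=\frac{U(\theta+Rz,x)-U(\theta,x)}{R^2}.$$

The *far field* is $\psi(z,x)=\lim_{R\to\infty}\psi_R(0,z,x)$. For unit vectors $e$ and $t>0$, set

$$g(e)=\max_x\,\psi(-e,x)_+,\qquad J(te)=\frac12\Big(\frac{t}{g(e)}\Big)^{2/3}\in(0,\infty],\qquad J(0)=0,$$

with $x$ ranging over the support of $X$. Thus $J(\Delta)$ is the least value of $\|z\|^2/2$ that produces the limiting jump $\Delta$.

### 3.2 ROUTES AND THE QUASI-POTENTIAL

Given prices $A,\Lambda\in(0,\infty]$, a *route* is a finite concatenation of three kinds of moves.

1. **Orbit.** Follow $\dot\gamma=-\nabla u(\gamma)$ over a finite or infinite time interval, at no cost. Endpoints at infinite times are limits.
2. **Thermal path.** Follow a $C^2$ path $\gamma$ on $[0,T]$, at cost $\frac A4\int_0^T\|\dot\gamma+\nabla u(\gamma)\|^2\,dt$. This move is forbidden if $A=\infty$.
3. **Jump.** Go from $y$ to $y+\Delta$, at cost $\Lambda J(\Delta)$. This move is forbidden if $\Lambda=\infty$.

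Let $V_{A,\Lambda}(y,y')$ be the infimal cost of a route from $y$ to $y'$. Since $N=\kappa^{-2/3}\beta^{(4q+1+\tau)/6}$, we have $N\asymp\beta$ exactly when $q=q_\star$. We choose a speed $s$ so that $\beta/s\to A$ and $N/s\to\Lambda$:

| Regime | $s$ | $A$ | $\Lambda$ |
|---|---|---|---|
| $q>q_\star$ | $\beta$ | $1$ | $\infty$ |
| $q=q_\star$ | $\beta$ | $1$ | $\kappa^{-2/3}$ |
| $q<q_\star$ | $(\lambda\eta)^{-2/3}$ | $\infty$ | $1$ |

Write $V=V_{A,\Lambda}$, and let $\mathcal T(c)$ be the least total $V$-cost of a $c$-tree on $\mathcal C$.

**Remark 3.1.** *The last regime, $(1+\tau)/2<q<q_\star$, is nonempty exactly when $\tau<1$. This is also the condition $\beta\eta^2\to\infty$ that makes the flatness term in $\pi^\star$ decisive among tied minima.*

## 4 THEORETICAL ANALYSIS AND PRACTICAL STRATEGY

### 4.1 ASSUMPTIONS

The first assumption covers minibatches drawn from a finite training set.

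**Assumption 4.1 (Regularity and dissipativity).** *The variable $X$ has finite support. Each $U(\cdot,x)$ has an $L$-Lipschitz gradient and satisfies $\langle\nabla U(\theta,x),\theta\rangle\ge a\|\theta\|^2-b$ with $a>0$. The Hessian of $u$ is Lipschitz.*

**Assumption 4.2 (Morse loss).** *Every critical point of $u$ is nondegenerate.*

The last assumption is needed only when jumps matter.

**Assumption 4.3 (Far field).** *If $q\le q_\star$, the limit $\psi$ exists and is not identically zero.*

For forward differences, dissipativity prevents $\psi$ from vanishing. For central differences, $\psi\not\equiv0$ means that some sample loss has different quadratic growth in two opposite directions.

### 4.2 STATIONARY WEIGHTS AND ESCAPE TIMES

**Theorem 4.4.** *Under Assumptions 4.1–4.3 and for large $\beta$, the law of $\theta_k$ converges as $k\to\infty$ to a unique invariant law $\mu$, and $\int\operatorname{dist}(\cdot,\mathcal C)^2\,d\mu\le C\rho^2$. Moreover:*

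*(i) We have $\min\mathcal T<\infty$, and for every $c\in\mathcal C$,*

$$\lim_{\beta\to\infty}-\frac1s\log\mu(B_c)=\mathcal T(c)-\min\mathcal T . \tag{3}$$

*If $q>q_\star$, this limit equals $u(c)-\min u$.*

*(ii) Start at a local minimum $m$, and let $T_m$ be the first entrance time into $\bigcup_{c\in\mathcal C\setminus\{m\}}B_c$. Then*

$$\lim_{\beta\to\infty}\frac1s\log\mathbb E\,T_m=\min_{c\in\mathcal C\setminus\{m\}}V(m,c).$$

*Both limits may be $+\infty$.*

**Corollary 4.5 (Polynomial steps suffice).** *If $q>q_\star$, then $\int u\,d\mu\to\min u$. If the global minimizer is also unique, then $W_1(\mu,\pi^\star)\to0$.*

**Corollary 4.6 (Depth and flatness do not decide).** *Let $q<q_\star$, let $m$ be a local minimum, and let $M>0$. The loss can be changed in an arbitrarily small neighborhood of $m$ so that $u(m)$ drops by $M$ and $\nabla^2u(m)$ is divided by $M$, while $\mathcal C$ and all limits in Theorem 4.4 stay the same.*

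The proofs are in Appendix D.

### 4.3 CHOOSING THE PROBE

Normalizing the probe removes the jumps and needs no extra evaluations.

**Proposition 4.7.** *Let Assumptions 4.1 and 4.2 hold. Suppose that either*

*(a) $Z$ is uniform on the sphere of radius $\sqrt d$, or*

*(b) $Z$ is Gaussian, differences are central, and each $U(\cdot,x)$ is a quadratic plus a Lipschitz function.*

*Then the conclusions stated above for $q>q_\star$ hold for every $q>1$.*

## 5 EXAMPLES

Both examples are valid in every dimension. We write $\theta=(t,\theta^\perp)$.

### 5.1 CENTRAL DIFFERENCES CAN KILL A NEURON

Fit one neuron to one data point, with weight decay $\omega\in(0,0.1)$:

$$U(\theta)=(\operatorname{silu}(t)-1)^2+\frac\omega2\|\theta\|^2,\qquad \operatorname{silu}(t)=\frac{t}{1+e^{-t}} .$$

This loss satisfies Assumption 4.1 and the assumptions of Anonymous (2026). Let $f(t)=u(t,0)$. Then $f'(0)=-1$, and for $t\ne0$ we have $f'(t)=t(\omega-k(t))$ with $k$ smooth and independent of $\omega$. By Sard's theorem, $u$ is Morse for almost every $\omega$. Fix such an $\omega$.

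Since $\operatorname{silu}(t)=1$ for some $t\in(0,\sqrt2)$, we have $\min u<\omega$. Since $f'(-2)>0.22-2\omega>0$, the leftmost critical point $m_-=(t_-,0)$ is a local minimum with $t_-<-2$. The neuron is dead there, and $u(m_-)>1$.

The far field is $\psi(z)=z_1|z_1|/2$. Hence every nonzero jump of finite cost has $\Delta_1<0$, and

$$J(\Delta)\ge2^{-1/3}|\Delta_1|^{2/3},$$

with equality along the negative first axis.

For $q<q_\star$, no route from $m_-$ leaves the half-space $\{t\le t_-\}$. Thus $\mathcal T(c)=\infty$ for every $c\ne m_-$, and Theorem 4.4 gives

$$\lim_{\beta\to\infty}\int u\,d\mu=
\begin{cases}
\min u<0.1, & q>q_\star,\\
u(m_-)>1, & (1+\tau)/2<q<q_\star .
\end{cases}$$

The threshold is therefore sharp. For $1<q<q_\star$, spherical probes fit the data while Gaussian probes kill the neuron.

The escape time is also explicit. Let $m_+$ be a global minimizer, and let $\ell$ be its distance to the nearest critical point on its left. Between the two, the flow increases $t$, so jumps must cover the whole distance. By subadditivity of $t^{2/3}$, one jump is optimal. For $q<q_\star$ we obtain

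$$\log\mathbb E\,T_{m_+}\sim2^{-1/3}\Big(\frac{\ell}{\lambda\eta}\Big)^{2/3}.$$

The height of the barrier does not appear.

### 5.2 FORWARD DIFFERENCES PREFER THE WIDER WELL

Let $U=f(t)+\frac12\|\theta^\perp\|^2$. Assume that $f$ is smooth, equals $t^2/2$ for large $|t|$, and has exactly three critical points $t_-<0<t_+$, all nondegenerate. Then $J(\Delta)=2^{-1/3}\|\Delta\|^{2/3}$.

For $q<q_\star$, the same argument gives $\mathcal T(t_\pm,0)=2^{-1/3}|t_\mp|^{2/3}$. The saddle has the sum of these two costs. ZOLD thus selects the minimum farther from the saddle, whichever is deeper, so $q_\star$ is sharp for this estimator too.

## 6 CONCLUSION

The coupling that gives ZOLD its flatness bias also makes its probes nonlocal. The quantity $\lambda\eta\beta^{3/2}$ decides whether the temperature or the far field selects the minimum.

**Limitations and Future Directions.** We work in fixed dimension and make no claim about finite training runs on language models. The accuracy $o(s)$ in (3) does not resolve ties between global minima, which $\pi^\star$ breaks at order $\beta\eta^2$. We do not treat steps $\lambda\gtrsim\eta^2$, annealing, or layerwise normalization.

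## APPENDIX ROADMAP

- Section A reviews earlier work.
- Section B collects consequences of the assumptions.
- Section C establishes the deterministic facts about $V$.
- Section D proves the results of Section 4.

## A LITERATURE REVIEW

**Zeroth-order Langevin methods.** The closest works are those in Table 1. They control the estimator through low moments, which do not detect the jumps (2). Jia & Ouyang (2026) obtain diffusion limits from observation noise, a different mechanism.

**Large jumps.** The transition from Gaussian deviations to one large jump goes back to Nagaev (1969). Concave jump costs appear in Gantert (1998) and Bazhba et al. (2020). Imkeller et al. (2009) derive one-dimensional exit times for Lévy noise with such tails. Under power-law noise, width is known to matter more than depth (Şimşekli et al., 2019; Wang & Rhee, 2025). These works prescribe the tail of the noise. Here the algorithm creates it from Gaussian probes, and the loss determines which jump directions are possible.

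**Invariant measures.** Quasi-potentials and tree formulas are due to Freidlin & Wentzell (2012). Azizian et al. (2024) develop them for SGD with sub-Gaussian noise. That theory does not apply here, because $\|G\|$ has no exponential moment when $\psi\not\equiv0$. We take from Puhalskii (2021) the idea of identifying exponents by balancing fluxes across cuts. His theorem assumes continuous limit paths and finite costs, so we prove the balance directly. Our test functions use mollified subsolutions, a device from weak KAM theory (Fathi & Siconolfi, 2004).

## B DISCUSSION OF THE ASSUMPTIONS

From now on, normalize $\min u=0$, and write $\bar G(\theta)=\mathbb E\,G(\theta,Z,X)$. Taylor's formula, the symmetry of $Z$, and $\mathbb E ZZ^\top=I$ give

$$\|G\|\le C(1+\|\theta\|)\|Z\|^2+C\eta\|Z\|^3,\qquad \|\bar G-\nabla u\|\le C\eta^2. \tag{4}$$

By dissipativity and the Morse property, $\mathcal C$ is finite and

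$$\|\nabla u(\theta)\|\ge\operatorname{dist}(\theta,\mathcal C)/C. \tag{5}$$

Every forward orbit, and every bounded backward orbit, converges exponentially fast to a critical point. The parameters satisfy

$$s\le C\min(\beta,N),\qquad \lambda N=1/R\to0,\qquad \eta^2\le\rho,\qquad \beta r^2\log\beta=o(s). \tag{6}$$

For the last relation, note that $\beta\rho^2=1+\lambda\beta$ and $\lambda\beta/N\le\beta\eta^4=\beta^{-\tau}$.

**Remark B.1.** On bounded sets, $\nabla_z\psi_R=O(1)$ and $\nabla_\theta\psi_R=O(1/R)$. Thus, when $\psi$ exists, $\psi_R\to\psi$ locally uniformly in $(\theta,z)$. The limit is continuous and positively $2$-homogeneous. It is odd for central differences and nonnegative for forward differences. It follows that

$$J(\Delta)\ge\|\Delta\|^{2/3}/C,\qquad J(-\psi(z,x)z)\le\|z\|^2/2. \tag{7}$$

Also, $J$ is lower semicontinuous, and it is continuous away from $0$ as a map into $(0,\infty]$.

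**Lemma B.2.** *For large $\beta$,*

$$Pu-u\le-\tfrac\lambda2\|\nabla u\|^2+C\lambda\rho^2. \tag{8}$$

*The chain converges in total variation to a unique invariant law $\mu$, and $\int\operatorname{dist}(\cdot,\mathcal C)^2\,d\mu\le C\rho^2$. In particular, $\mu(\bigcup_cB_c)\to1$.*

*Proof.* Smoothness gives

$$Pu-u\le-\lambda\langle\nabla u,\bar G\rangle+\tfrac L2\big(\lambda^2\mathbb E\|G\|^2+d\sigma^2\big).$$

By (4) and (5), $\mathbb E\|G\|^2\le C(1+\|\nabla u\|^2)$, and (8) follows. The kernel has a positive continuous density. The Foster–Lyapunov criterion (Meyn & Tweedie, 2009, Chapter 14) therefore gives ergodicity and $\int\|\nabla u\|^2d\mu\le C\rho^2$. Conclude by (5) and Markov's inequality. □

## C PROPERTIES OF THE QUASI-POTENTIAL

Suppose first that $1\le A<\infty$. Unit-speed segments give $V_{A,\Lambda}(y,y')\le C\|y-y'\|$ on bounded sets. Hence infinite orbits can be replaced by finite-time paths at arbitrarily small cost.

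Along a path with forcing $f=\dot\gamma+\nabla u(\gamma)$,

$$\tfrac{d}{dt}u(\gamma)\le-\tfrac12\|\nabla u(\gamma)\|^2+\tfrac12\|f\|^2. \tag{9}$$

Since $\|\nabla u\|^2\le2Lu$, the function $\sqrt{1+u}$ is Lipschitz. By (7), the jumps satisfy $\sum\|\Delta_k\|\le C(\sum J(\Delta_k))^{3/2}$. Therefore **routes of bounded cost starting in $\mathcal C$ stay in a bounded set**, uniformly in $A\ge1$.

**Lemma C.1.** *For $c,c'\in\mathcal C$, we have $V_{A,1}(c,c')\uparrow V_{\infty,1}(c,c')$ as $A\to\infty$.*

*Proof.* Let $v$ be the increasing limit, which is at most $V_{\infty,1}(c,c')$. We may assume $v<\infty$. There are right-continuous paths $\gamma_n$, equal to $c$ for $t<0$ and to $c'$ for large $t$, with forcings $f_n$ and jumps $\Delta_{n,k}$ such that

$$\|f_n\|_{L^2}\to0,\qquad \limsup_n\sum_kJ(\Delta_{n,k})\le v.$$

These paths are uniformly bounded. By (9), so are their energies

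$$\int\big(\|\nabla u(\gamma_n)\|^2+\|f_n\|^2\big)\,dt+\sum_k\|\Delta_{n,k}\|.$$

*Step 1: splitting at critical points.* Fix $r_0$ smaller than half the least distance between critical points. Suppose $\gamma_n(a_n)\to c_0\in\mathcal C\setminus\{c'\}$; initially $a_n=-1$. Let $b_n$ be the first time after $a_n$ at which $\|\gamma_n-c_0\|\ge r_0$. Freeze the path before $a_n$, and shift time so that $b_n$ becomes $0$.

Order the remaining jumps by decreasing size, padding with zeros. By (7), the $k$th has size at most $Ck^{-3/2}$. Along a subsequence, each jump converges to a vector $\Delta_k$, and its time converges to some $t_k\in[-\infty,\infty]$. Discard the indices with $t_k=\pm\infty$.

The paths minus their jump parts are equicontinuous. By Arzelà–Ascoli and dominated convergence, a further subsequence converges outside a countable set of times to a bounded solution of

$$d\gamma=-\nabla u(\gamma)\,dt+\nu(dt),\qquad \nu=\sum_k\Delta_k\delta_{t_k}. \tag{10}$$

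The measure $\nu$ has finite variation and $\int\|\nabla u(\gamma)\|^2dt<\infty$, so $\gamma$ tends to critical points at $\pm\infty$. The limit at $-\infty$ is $c_0$, because $\|\gamma-c_0\|\le r_0$ for $t<0$. Call the other limit $c_1$.

Choose $a_n'$ with $a_n'-b_n\to\infty$ so slowly that the original paths satisfy $\gamma_n(a_n')\to c_1$. By Fatou's lemma, $\sum J(\Delta_k)$ is at most the lower limit of the jump cost of $\gamma_n$ on $(a_n,a_n']$.

If $c_1\ne c'$, repeat from $a_n'$. Each round crosses an annulus with radii $r_0/2$ and $r_0$, where $\|\nabla u\|$ is bounded below, and so uses a fixed positive amount of energy. The procedure thus reaches $c'$ in finitely many rounds. It remains to show that $V_{\infty,1}(c_0,c_1)\le\sum J(\Delta_k)$.

*Step 2: reduction to finitely many jumps.* If all $\Delta_k$ vanish, $\gamma$ is an orbit. Otherwise, relabel so that $\Delta_1\ne0$, and let $\nu^M$ retain the first $M$ jumps. We use the Lyapunov–Perron method.

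Put $H=\nabla^2u(c_1)$, and let $\mathcal G$ be the exponentially decaying Green function of $\frac d{dt}+H$ on $\mathbb R$. For $T>t_1$, consider

$$y(t)=\int_{(T,\infty)}\mathcal G(t-t')\Big\{\big[Hy-\nabla u(\gamma+y)+\nabla u(\gamma)\big](t')\,dt'+(\nu^M-\nu)(dt')\Big\}.$$

For large $T$ and $M$, the right side is a $\frac12$-contraction of a small ball in $L^\infty[T,\infty)$. Its fixed point satisfies $\|y\|_\infty\le C\|\nu^M-\nu\|_{\rm TV}$.

Then $\gamma^+=\gamma+y$ solves (10) with $\nu^M$ in place of $\nu$. It is eventually an orbit that stays near $c_1$, so it converges to $c_1$. Extend it backward to time $t_1$. Grönwall's inequality gives $\gamma^+(t_1)\to\gamma(t_1)$ as $M\to\infty$. The same construction at $-\infty$ gives a solution $\gamma^-$ that leaves $c_0$ and satisfies $\gamma^-(t_1)\to\gamma(t_1)$.

Follow $\gamma^-$ before $t_1$ and $\gamma^+$ afterward. This is a route with jumps $\Delta_1+o(1),\Delta_2,\dots,\Delta_M$. Let $M\to\infty$ and use the continuity of $J$ at $\Delta_1$. □

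For $w:\mathcal C\to[0,\infty]$ and $S\subset\mathcal C$, define the flux exponent

$$\mathcal F_w(S)=\min_{c\in S,\ c'\notin S}\big(w_c+V(c,c')\big).$$

**Lemma C.2.** *We have $\min\mathcal T<\infty$. If $\min w=0$ and $\mathcal F_w(S)=\mathcal F_w(\mathcal C\setminus S)$ for all $S$, then $w=\mathcal T-\min\mathcal T$.*

*Proof.* If $A<\infty$, all costs are finite. If $A=\infty$, then $g>0$ on an open set of directions, so some distant point $y$ satisfies $J(y-c)<\infty$ for all $c\in\mathcal C$. The limit of the orbit from $y$ is then the root of a tree of finite cost.

Give each edge the weight $\ell(c,c')=w_c+V(c,c')$. An edge $(c,c')$ of finite weight $\ell_0$ lies on a directed cycle whose weights are all at most $\ell_0$. Otherwise, the set $S$ reachable from $c'$ through such edges would omit $c$, and $\mathcal F_w(S)>\ell_0\ge\mathcal F_w(\mathcal C\setminus S)$.

For each edge of finite weight $\ell_0$, send a flow $t^{\ell_0}$ around its cycle. The sum is a circulation $j_t$ with $j_t(c,c')\asymp t^{\ell(c,c')}$ as $t\downarrow0$, where $t^\infty=0$. Define rates $j_t(c,c')t^{-w_c}$ when $w_c<\infty$, and $t^{V(c,c')}$ otherwise.

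All these rates are of order $t^{V(c,c')}$, and the measure $(t^{w_c})$ is invariant. There is only one closed class, because a tree of finite cost exists. The tree theorem now gives $t^{w_c}\asymp t^{\mathcal T(c)-\min\mathcal T}$. □

## D LOW-TEMPERATURE ANALYSIS OF ZOLD

We first show that ZOLD can follow any route at the stated cost. We then build test functions that exclude cheaper transitions. Together, the two bounds give the balance required by Lemma C.2.

### D.1 FOLLOWING A ROUTE

**Lemma D.1.** *For each route from $y$ to $y'$ of finite cost $v$, there is $n\le C\lambda^{-1}\log\beta$ such that*

$$\inf_{\theta\in B_y}P^n(\theta,B_{y'})\ge e^{-s(v+o(1))}.$$

*Proof.* By the Markov property, it suffices to treat one move, uniformly in $\theta_0\in B_y$.

*Jumps.* Let $y'-y=\|\Delta\|e$ with $\Delta\neq0$, and choose $x$ with $\psi(-e,x)=g(e)$. The direction $e'$ of $y'-\theta_0$ tends to $e$. By (2) and Remark B.1, $D(\theta_0,-te',x)$ is a multiple of $e'$ whose coefficient tends to $t^3g(e)$, locally uniformly in $t\ge0$.

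The intermediate value theorem gives $z_*$ with $D(\theta_0,z_*,x)=y'-\theta_0$ and $\|z_*\|^2/2\to J(\Delta)$. The maps $D$ are locally Lipschitz in $z$, uniformly in $\beta$, and $\sigma\le r/2$. Hence $\theta_1\in B_{y'}$ whenever

$$X_1=x,\qquad \|Z_1/\sqrt N-z_*\|\le r/C,\qquad \|\xi_1\|\le1.$$

This event has probability at least $C^{-1}r^de^{-N(\|z_*\|+r)^2/2}=e^{-s(\Lambda J(\Delta)+o(1))}$.

*Orbits and thermal paths.* Truncate an infinite orbit within distance $r/2$ of its endpoints. In either case we have a path $\gamma$ on $[0,T]$, with $1/C\le T\le C\log\beta$ and with $\gamma,\dot\gamma,\ddot\gamma$ bounded. Set $n=\lceil T/\lambda\rceil$ and

$$y_k=\gamma(kT/n)+(1-k/n)(\theta_0-\gamma(0)),\qquad E_k=\theta_k-y_k,$$

$$v_k=\bar G(\theta_k)+(y_{k+1}-y_k)/\lambda-E_k .$$

Let $\widetilde{\mathbb P}$ be the law under which $\xi_{k+1}=\lambda v_k/\sigma+\tilde\xi_{k+1}$, with $\tilde\xi_{k+1}$ standard Gaussian and independent of the past and of $(Z_{k+1},X_{k+1})$. Then $E_0=0$ and

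$$E_{k+1}=(1-\lambda)E_k-\lambda(G-\bar G)+\sigma\tilde\xi_{k+1}.$$

The noise terms are centered, so (4) gives

$$\widetilde{\mathbb E}\|E_{k+1}\|^2\le(1-\lambda)\widetilde{\mathbb E}\|E_k\|^2+C\lambda\rho^2 .$$

Thus $\widetilde{\mathbb E}\|E_k\|^2\le C\rho^2$, and $\widetilde{\mathbb P}(\theta_n\in B_{y'})\to1$.

With $f=\dot\gamma+\nabla u(\gamma)$, it follows that $v_k=f(kT/n)+O(r)$ in $L^2(\widetilde{\mathbb P})$. The relative entropy is

$$\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)=\frac{\lambda\beta}4\sum_{k<n}\widetilde{\mathbb E}\|v_k\|^2 .$$

For a thermal path, $s=\beta$ and this equals $s(v+o(1))$. For an orbit, $f=0$ and it is at most $C\beta r^2\log\beta=o(s)$, by (6). Conclude with the entropy inequality $\log\mathbb P(\Omega)\ge-(\mathrm{KL}+\log2)/\widetilde{\mathbb P}(\Omega)$, applied to $\Omega=\{\theta_n\in B_{y'}\}$. □

### D.2 EXCLUDING CHEAPER TRANSITIONS

**Lemma D.2.** *Let $\phi$ be $C^2$ and bounded, with bounded first and second derivatives. If $\Lambda<\infty$, assume that for some $\delta>0$,*

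$$\phi(y+\Delta)-\phi(y)\le(1-2\delta)\Lambda J(\Delta)\qquad\text{for all }y,\Delta .$$

*Then, uniformly for $\theta$ in a compact set and with $p=\nabla\phi(\theta)$,*

$$\frac{Pe^{s\phi}(\theta)}{e^{s\phi(\theta)}}\le1+\lambda s\Big[\big(A^{-1}+o(1)\big)\|p\|^2-\langle p,\nabla u(\theta)\rangle+C\rho^2\Big].$$

*Proof.* Put $z=Z/\sqrt N$. By (4) and (6),

$$\phi(\theta+D)-\phi(\theta)\le C\min\{1,\ \|z\|^2/R+\|z\|^3\}. \tag{11}$$

We claim that, for large $\beta$ and all $Z$,

$$s\big(\phi(\theta+D)-\phi(\theta)\big)\le(1-\delta)\|Z\|^2/2. \tag{12}$$

If $\Lambda=\infty$, take $\delta=1/2$. The right side of (11) is at most $C\|z\|^2$ and $s/N\to0$, which proves (12).

If $\Lambda<\infty$, then $N=\Lambda s$, and (11) proves (12) outside a fixed annulus $1/C\le\|z\|\le C$. On that annulus $D\to-\psi(z,X)z$ uniformly. By (7) and the hypothesis, the increment of $\phi$ is at most $(1-2\delta)\Lambda\|z\|^2/2+o(1)$, which proves (12) there too.

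Let $Y=s(\phi(\theta+D+\sigma\xi)-\phi(\theta))$, and let $\Pi$ denote polynomials in $\|Z\|,\|\xi\|$ that do not depend on $\beta$. Since $s\sigma\le C\sqrt{\lambda s}\to0$, (12) gives $\mathbb E[\Pi e^{Y_+}]\le C$.

We have $\|D\|\le\lambda\Pi$ and $\|D+\sigma\xi\|^2\le\lambda\rho^2\Pi$. Taylor's formula yields

$$\mathbb EY\le\lambda s\big[-\langle p,\nabla u\rangle+C\eta^2\|p\|+C\rho^2\big],\qquad
|Y-s\sigma\langle p,\xi\rangle|\le\lambda s(\|p\|+\rho^2)\Pi .$$

In particular $|Y|\le\sqrt{\lambda s}\,(\|p\|+\rho^2)\Pi$, and

$$\tfrac12\mathbb EY^2+\tfrac16\mathbb E\big[|Y|^3e^{Y_+}\big]\le\lambda s\,\frac s\beta\|p\|^2+C(\lambda s)^{3/2}(\|p\|+\rho^2)^2 .$$

Insert these bounds into $e^Y\le1+Y+Y^2/2+|Y|^3e^{Y_+}/6$. Finally, use $s/\beta\to A^{-1}$ and $\eta^2\|p\|\le\beta^{-\tau}\|p\|^2+\rho^2$. □

**Lemma D.3.** *Let $w:\mathcal C\to[0,\infty]$, $S\subset\mathcal C$, $h<\mathcal F_w(S)$ and $\epsilon>0$. For large $\beta$, there is $F:\mathbb R^d\to[0,1]$ such that*

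$$F=1\ \text{ on }B_c\ \ (c\in\mathcal C\setminus S),\qquad F\le e^{s(w_c-h+\epsilon)}\ \text{ on }B_c\ \ (c\in S),$$

$$PF-F\le F\sum_{c\in S}\mathbf 1_{B_c}.$$

*Proof. Step 1: a subsolution.* Choose a finite $A'\in[1,A]$ such that $h<\mathcal F_w(S)$ still holds with $V'=V_{A',\Lambda}$ in place of $V$. If $A=\infty$, this is possible by Lemma C.1. Define

$$\Phi(y)=\min\Big\{h+1,\ \min_{c\in S}\big(w_c+V'(c,y)\big)\Big\}.$$

Then $\Phi(y')\le\Phi(y)+V'(y,y')$. By the first two paragraphs of Appendix C, $\Phi$ is Lipschitz and equals $h+1$ outside a bounded set. If $\Lambda<\infty$, it satisfies

$$\Phi(y+\Delta)-\Phi(y)\le\Lambda J(\Delta). \tag{13}$$

At a point of differentiability, short segments give $\langle\nabla\Phi,v\rangle\le\frac{A'}4\|v+\nabla u\|^2$ for all $v$. Taking $v=2\nabla\Phi/A'-\nabla u$, we obtain

$$\mathcal H(y,\nabla\Phi(y))\le0\ \text{ a.e.},\qquad \mathcal H(y,p):=\|p\|^2/A'-\langle p,\nabla u(y)\rangle .$$

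The function $\mathcal H$ is convex in $p$ and vanishes at $p=0$.

*Step 2: smoothing and strictness.* Let $K$ be a closed ball containing the unit neighborhood of $\mathcal C\cup\{\Phi<h+1\}$. Let $\tilde u$ be $C^2$, compactly supported, and equal to $u$ on $K$.

For small $\delta>0$, choose a smooth $\chi$ with $0\le\chi'\le1$ and $|\chi(t)-t|\le\delta$ that is constant near each value $\Phi(c)$, $c\in\mathcal C$. Let $\Phi_\ell$ be a mollification of $\Phi$ at scale $\ell$, with $\ell$ chosen after $\delta$. Set

$$\phi=(1-\delta)\,\chi(\Phi_\ell)+\delta^2\tilde u .$$

Mollification and composition with $\chi$ both preserve (13). Since $\tilde u$ is bounded and Lipschitz, (7) bounds its increments by $CJ(\Delta)$ when $\Lambda<\infty$. In that case $\phi(y+\Delta)-\phi(y)\le(1-\delta/2)\Lambda J(\Delta)$ for small $\delta$. So Lemma D.2 applies in every regime.

Jensen's inequality gives $\mathcal H(y,\nabla\Phi_\ell)\le C\ell$. The function $\chi(\Phi_\ell)$ is locally constant on a neighborhood $O$ of $\mathcal C$ that does not depend on small $\ell$. By convexity, on $K$,

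$$\mathcal H(y,\nabla\phi)\le C\ell\,\mathbf 1_{y\notin O}+\delta\,\mathcal H(y,\delta\nabla u)\le-\frac{\delta^2}4\|\nabla u\|^2$$

once $\ell$ is small. We also have $\|\nabla\phi\|\le C\|\nabla u\|$ on $K$. Lemma D.2 therefore gives

$$Pe^{s\phi}\le e^{s\phi}\Big[1+\lambda s\big(C\rho^2-\|\nabla u\|^2/C\big)\Big]\qquad\text{on }K. \tag{14}$$

The bracket is at most $2$. By (5), it is at most $1$ outside $\bigcup_cB_c$.

*Step 3: truncation.* For small $\delta$ and $\ell$, $\phi$ is uniformly close to $\Phi$. Hence $\phi>h$ outside $K$ and on $\mathcal C\setminus S$, while $\phi(c)<w_c+\epsilon$ on $S$. Take $F=\min\{1,e^{s(\phi-h)}\}$. Where $F=1$ we have $PF\le F$, and elsewhere (14) applies. □

### D.3 PROOF OF THEOREM 4.4

The opening assertions are Lemma B.2.

*Part (i).* Pass to any subsequence along which $-s^{-1}\log\mu(B_c)\to w_c\in[0,\infty]$ for all $c$. Lemma B.2 gives $\min w=0$. By Lemma C.2, it suffices to show that $\mathcal F_w(\mathcal C\setminus S)\ge\mathcal F_w(S)$ for every $S$.

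Suppose this fails. Then there are $c'\notin S$, $c\in S$, a route from $c'$ to $c$ of cost $v$, and numbers $h$ and $\epsilon>0$ with

$$w_{c'}+v<h-2\epsilon,\qquad h<\mathcal F_w(S).$$

Take $n$ from Lemma D.1 and $F$ from Lemma D.3. Invariance and Lemma D.1 give $w_c\le w_{c'}+v$, so $F\le1/2$ on $B_c$. Since $F=1$ on $B_{c'}$,

$$\int(F-P^nF)_+\,d\mu\ge\tfrac12\,\mu(B_{c'})\inf_{B_{c'}}P^n(\cdot,B_c)\ge e^{-s(h-2\epsilon+o(1))}.$$

On the other hand, invariance and telescoping give

$$\int(F-P^nF)_+\,d\mu=\int(P^nF-F)_+\,d\mu\le n\int(PF-F)_+\,d\mu\le n\sum_{c''\in S}\int_{B_{c''}}F\,d\mu .$$

By Lemma D.3, the right side is at most $e^{-s(h-\epsilon-o(1))}$; for terms with $w_{c''}=\infty$, use $F\le1$. This contradiction proves (3).

If $q>q_\star$, routes have no jumps. Reversing a path and using

$$\|\dot\gamma+\nabla u\|^2-\|-\dot\gamma+\nabla u\|^2=4\tfrac d{dt}u(\gamma)$$

gives $u(c)+V(c,c')=u(c')+V(c',c)$. So $w=u-\min u$ satisfies the hypotheses of Lemma C.2, and it equals $\mathcal T-\min\mathcal T$.

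*Part (ii).* For the lower bound, apply Lemma D.3 with $S=\{m\}$, $w_m=0$ and $h<\min_{c\ne m}V(m,c)$. It gives

$$\mathbb P(T_m\le k)\le\mathbb E\,F(\theta_{k\wedge T_m})\le(k+1)e^{-s(h-\epsilon)} .$$

Hence $\liminf s^{-1}\log\mathbb ET_m\ge h-\epsilon$.

For the upper bound, take a route of finite cost $v$ from $m$ to another critical point. Write $T_m=T_{\rm in}+T_{\rm out}$, counting the times $k<T_m$ spent inside and outside $B_m$.

By Lemma D.1, each visit to $B_m$ is followed by escape within $n$ steps with probability at least $e^{-s(v+o(1))}$. Thus $\mathbb ET_{\rm in}\le ne^{s(v+o(1))}$. By (5) and (8), $Pu-u\le-\lambda\rho^2$ outside $\bigcup_cB_c$, and $Pu-u\le C\lambda\rho^2$ everywhere. Optional stopping gives

$$\lambda\rho^2\,\mathbb ET_{\rm out}\le u(m)+C\lambda\rho^2\,\mathbb ET_{\rm in}.$$

Therefore $\mathbb ET_m\le e^{s(v+o(1))}$. Taking the infimum over routes completes the proof. □

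### D.4 REMAINING PROOFS

*Proof of Corollary 4.5.* Theorem 4.4 gives $\int\operatorname{dist}(\cdot,\arg\min u)^2\,d\mu\to0$. The first claim follows because $u\le\frac L2\operatorname{dist}(\cdot,\arg\min u)^2$. If the minimizer $m$ is unique, then $\mu\to\delta_m$ in $W_1$. Laplace's method gives the same limit for $\pi^\star$, because $u$ grows quadratically and $\eta^2\operatorname{tr}\nabla^2u\to0$ uniformly. □

*Proof of Corollary 4.6.* For small $\delta>0$, let $\Omega$ be the component of $\{u<u(m)+\delta\}$ containing $m$. Choose a smooth $\chi$ with $\chi'>0$ such that

$$\chi(u(m))=u(m)-M,\qquad \chi'(u(m))=1/M,\qquad \chi(t)=t\ \text{ for }t\ge u(m)+\delta/2 .$$

Add $(\chi(u)-u)\mathbf 1_\Omega$ to every $U(\cdot,x)$. The assumptions still hold, and $\psi$ is unchanged. The gradient of $u$ is multiplied by a positive function, so its orbits are only reparametrized. Hence $\mathcal C$ and $V_{\infty,1}$ are unchanged. □

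*Proof of Proposition 4.7.* Take $s=\beta$ and $(A,\Lambda)=(1,\infty)$. The bounds (4) remain valid, $\lambda s\to0$, and $\beta r^2\log\beta=o(s)$. In this regime, the relation $s/N\to0$ was otherwise used only to prove (12). Under (a) or (b), we have $\|G\|\le C\|Z\|^2$ for $\theta$ in a compact set. The left side of (12) is then at most $C\lambda\beta\|Z\|^2=o(1)\|Z\|^2$, and the rest of the proof is unchanged. □
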